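# Equalized Odds Without Rescinding Offers

Claude

*Autonomous unpublished manuscript*

## Abstract

Gölz, Kahng, and Procaccia showed that equalized odds clashes with population monotonicity: when applicants withdraw, an efficient fair rule must sometimes take resources away from others. We show that nothing needs to be taken away if applicants decline when they receive an offer and acceptances are final. An allocator with $k$ seats and $N$ applicants makes binding offers, and learns who has withdrawn only from the replies. We give a randomized procedure that, for every set of withdrawals, fills as many seats as possible and satisfies equalized odds exactly, in expectation, among the remaining applicants.

If each of a fixed number of groups retains $\Omega(N)$ positive and $\Omega(N)$ negative applicants, the procedure's efficiency is within $o(N)$ of the best fair allocation that knows the withdrawals. If, in addition, the score variances are bounded away from zero and $\Omega(N)$ remaining applicants are admitted and $\Omega(N)$ are rejected, a loss of $O(N^{2/3}\log^4N)$ is achievable. The exponent $2/3$ is optimal. Under the same assumptions, fair population-monotone rules lose $\Omega(N)$ in the worst case.

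## 1 Introduction

A college rarely knows which of its applicants are still interested. It finds out by making offers, and it cannot take those offers back. This creates a problem for statistical fairness. *Equalized odds* [9] asks that all groups have the same true and false positive rates. These rates depend on everyone who remains in the pool, including people whom the college will never contact.

Gölz, Kahng, and Procaccia [7] studied withdrawals through the axiom of *population monotonicity*, under which a departure never lowers anyone else's allocation. They proved that no rule satisfying this axiom and equalized odds approximates the optimal fair efficiency within a constant factor. Their leading example is a college that must cut one student's aid because another student declines. The college seems to have three options: give up fairness, give up efficiency, or break its promises.

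A college that keeps its promises need not be population monotone, however. It can make offers in stages and adapt to the replies. This leads to our question: *Can binding offers be exactly fair and nearly efficient, no matter who declines?*

Our main result (Theorem 5) is a positive answer for large pools. We construct a procedure whose selection probabilities satisfy equalized odds exactly for all $2^N$ sets of withdrawals. It never exceeds its capacity and never leaves a seat empty while a willing applicant remains. On *regular* instances, it loses only $O(N^{2/3}\log^4N)$ true positives against a fair allocator who knows the withdrawals. For a fixed number of groups, an instance is regular if the groups, the admitted set, and the rejected set all have linear size, and each group's score variance is bounded below. The theorem also covers demographic parity, multi-class equalized odds, and overlapping groups, under a corresponding nondegeneracy condition.

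Three lower bounds complement this result. Every fair procedure loses $\Omega(N^{2/3})$ on some regular instance (Theorem 7). A very small group can force a linear loss (Proposition 8). Finally, fair population-monotone rules, including fair waitlists whose order is drawn in advance, can lose almost all efficiency even on regular instances (Proposition 9).

Approximate fairness on regular instances is easy to obtain: sample some applicants, and then optimize. Exact fairness is harder, because every observation may cost a seat and every sample may mislead. The hard capacity also makes selection probabilities depend nonlinearly on the offers. Our main tool (Theorem 4) removes this nonlinearity with one additional random offer.

Our offer model is that of Raghavan, Purohit, and Gollapudi [13], without their deadline. They assume known acceptance probabilities and impose no fairness constraint. Flanigan et al. [6] approximately neutralize self-selection in sortition using a model of participation, whereas our withdrawals are arbitrary. Bachmat and Livni Navon [2] study the price of fairness under a capacity constraint when the population is known. The idea of meeting a constraint exactly from samples comes from Bernoulli factories [12] and their use in mechanism design by Dughmi et al. [4]. We also use unbiased estimation of polynomials [8, 10], a linear correction like that of survey calibration [3], and dependent rounding [5, 14].

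## 2 Our Model

There is a set $U$ of $N$ agents, divided into $m\ge2$ groups. Agent $i$ has a known score $p_i\in[0,1]$. As in [7], scores are calibrated, so $i$ counts as $p_i$ positive and $1-p_i$ negative agents. Her *profile* $a_i\in\mathbb R^{2m}$ has entries $p_i$ and $1-p_i$ in the two coordinates of her group, and zeros elsewhere.

More generally, we allow each profile to be any probability vector in $\mathbb R^d$. We write $a(S)=\sum_{i\in S}a_i$ for a set $S$, and $a(x)=\sum_ix_ia_i$ for a vector $x$.

### 2.1 From Allocation Rules to Binding Offers

An unknown set $J\subseteq U$ of *stayers* would accept an offer, and all other agents would decline. The set $J$ is arbitrary but fixed in advance. Let $n=|J|$.

A *procedure* knows the profiles and the integer number of seats $k$. It makes offers one at a time, using randomness and earlier replies. An agent who accepts keeps her seat. The procedure stops exactly when $k$ agents have accepted or everyone has received an offer.

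Let $x_i$ be the probability that stayer $i$ gets a seat. Then $x\in[0,1]^J$ is an allocation of $\min(k,n)$ units of a divisible good, as in [7]. Its *efficiency* is $v\cdot a(x)$ for a given $v\in[0,1]^d$. For equalized odds, $v$ indicates the positive coordinates, so efficiency is the expected number of true positives.

### 2.2 Equalized Odds and Other Parity Criteria

A *parity criterion* is a linear map $C:\mathbb R^d\to\mathbb R^{\rho\times d}$ with $C(z)z=0$ for all $z$. Put $C_J=C(a(J)/N)$. An allocation $x$ is *fair* for $J$ if
$$C_J\,a(x)=0.$$
Uniform allocations are always fair.

Write $D=a(J)$ and $L=a(x)$. Equalized odds is the parity criterion with rows
$$\Big(\sum_{g'}D_{g',y}\Big)L_{g,y}-D_{g,y}\sum_{g'}L_{g',y}=0\qquad(g<m,\ y\in\{+,-\}).$$
These say that, for each label $y$, the rate $L_{g,y}/D_{g,y}$ is the same in all groups where it is defined. Any equality between two conditional selection rates takes the required form after clearing denominators (compare [1]).

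Let $\mathrm{OPT}(J)$ be the largest efficiency of a fair allocation of $\min(k,n)$ units to $J$. A procedure is *fair* if its allocation is fair for every $J\subseteq U$. Its *loss* on $J$ is $\mathrm{OPT}(J)-v\cdot a(x)$.

### 2.3 Regular Instances

Let $\Sigma=\frac1N\sum_{i\in J}a_ia_i^\top$. For $\gamma\in(0,1)$, an instance is *$\gamma$-regular* if
$$\gamma N\le k\le n-\gamma N\qquad\text{and}\qquad C_J\Sigma C_J^\top\succeq\gamma I.$$
We use regularity only to bound the loss.

**Lemma 1.** *For equalized odds, suppose that $\beta N\le k\le n-\beta N$, and that every group has at least $\beta N$ stayers, whose scores have variance at least $\beta$. Then the instance is $\beta^6/(2m)$-regular.*

*Proof.* Within a group, the second-moment matrix of $(p,1-p)$ has determinant $\operatorname{Var}(p)$ and trace at most 1. Hence $\Sigma\succeq\beta^2I$.

The means of $p$ and $1-p$ are both at least the variance, so $d_y:=\sum_gD_{g,y}/N\ge\beta^2$. Combine the rows of $C_J$ for label $y$ with coefficients $\lambda_g$. In the result, coordinates $(g,y)$ and $(m,y)$ differ by $d_y\lambda_g$, so its squared Euclidean norm is at least $\beta^4\sum_g\lambda_g^2/(2m)$. The two labels use disjoint coordinates, and the claim follows. □

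## 3 Geometric Interpretation of Binding Offers

We follow the mean profile of the stayers who are still waiting. Let $V$ be the set of agents without an offer, let $W$ be the set of those who have accepted, and let $R=V\cap J$. The procedure knows $V$ and $W$, but not $R$.

For nonempty $S$, put $\mu(S)=a(S)/|S|$. Whenever $|S|\ge2$,
$$\sum_{j\in S}\mu(S\setminus j)=a(S).\tag{1}$$
The *drift* of a step is the expected change in $\mu(R)$, given the past. A *random offer* goes to a uniformly random member of $V$. Throughout this section we assume $n>k$, so $|R|$ always exceeds the number of free seats.

**Lemma 2.** *A random offer has drift zero. If a procedure consists of boundedly many steps, each with drift in $\ker C_J$, then its allocation is fair for $J$.*

*Proof.* The first claim follows from (1). For the second, $\mu(R)$ starts at $\mu(J)\in\ker C_J$, so its final expectation also lies in $\ker C_J$. At the end, $|R|=n-k$, and therefore
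$$a(x)=a(J)-(n-k)\,\mathbb E\mu(R)\in\ker C_J.\qquad\square$$

Making offers to a whole batch $Z\subseteq V$ moves $\mu(R)$ to $\mu(R\setminus Z)$. The denominator of this vector is unknown and depends on $Z$. We cancel it with a *ticket*: first make one random offer, say to $j$. If $j$ accepts and $j\notin Z$, *release* the batch by making offers to all of $Z$. Otherwise, do nothing further.

**Lemma 3.** *If at least $|Z|+1$ seats are free, submitting $Z$ with a ticket has drift*
$$\frac1{|V|}\sum_{i\in Z\cap R}\big(\mu(R\setminus i)-a_i\big).$$

*Proof.* The assumption gives $|R\setminus Z|\ge2$. The random offer alone has drift zero, so $|V|$ times the drift is
$$\sum_{j\in R\setminus Z}\big(\mu(R\setminus(Z\cup j))-\mu(R\setminus j)\big).$$
By (1), this equals $a(R\setminus Z)-a(R)+\sum_{i\in Z\cap R}\mu(R\setminus i)$. □

The drift is now additive over the batch. To choose a good batch we need a sample, but the sample itself removes agents from $R$. The next theorem accounts for this exactly.

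Fix $s<|V|$ and numbers $y_i(S)$ for all $i\in V$ and $S\subseteq V\setminus i$ with $|S|\le s$. For $R'\subseteq V$ and $i\in R'$, put
$$Y_i(R')=\mathbb E\,y_i(B\cap R'),$$
where $B$ is a uniform $s$-subset of $V\setminus i$. A *round* has three parts:

1. Make offers to a uniform $s$-subset $B$ of $V$.
2. Draw $Z\subseteq V\setminus B$ with $\Pr[i\in Z\mid B]=y_i(B\cap R)+\kappa$. The number $\kappa$ may depend on $B$ and the replies, but not on $i$.
3. Submit $Z$ with a ticket.

**Theorem 4.** *Suppose that $\sum_{i\in R'}Y_i(R')=0$ for every $R'\subseteq V$, and that $s+|Z|+1$ never exceeds the number of seats free at the start of the round. Then the round has drift*
$$-\frac1{|V|}\sum_{i\in R}Y_i(R)\,a_i.$$

*Proof.* Let $i$ be uniform in $V\setminus B$, and put $A=B\cup i$. Given $A$, the agent $i$ is uniform in $A$. Given $i$, the set $B$ is a uniform $s$-subset of $V\setminus i$.

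Define $H(S)=\sum_{j\in S}y_j(S\setminus j)$ for $|S|\le s+1$. For every $R'\subseteq V$,
$$\mathbb E\,H(A\cap R')=\frac{s+1}{|V|}\sum_{j\in R'}Y_j(R')=0.$$
Take $R'=S$. Since $A\supseteq S$ with positive probability, induction on $|S|$ shows that $H$ is identically zero.

Part 1 of the round has drift zero. Apply Lemma 3 to the state after it. The terms containing $\kappa$ cancel by (1), leaving
$$\mathbb E\Big[\mathbf 1_{i\in R}\;y_i(B\cap R)\,\big(\mu(R\setminus A)-a_i\big)\Big].$$
Conditioned on $A$, the term with $\mu(R\setminus A)$ has coefficient $H(A\cap R)/(s+1)=0$. Conditioning the other term on $i$ gives the formula. □

## 4 Combining Equalized Odds with Binding Offers

Making random offers until the seats are filled is fair by Lemma 2. We now determine how much more efficient a fair procedure can be.

### 4.1 Exact Fairness at Vanishing Cost

**Theorem 5.** *Fix a parity criterion $C$ and $\gamma\in(0,1)$. For all profiles, $v$, and $k$, there is a procedure that is fair for every $J\subseteq U$ and has loss $O(N^{2/3}\log^4N)$ whenever the instance is $\gamma$-regular. The implied constant depends only on $C$ and $\gamma$.*

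*Proof sketch.* The full proof is in Appendix A. A pilot sample identifies a *target* set whose stayers form a nearly optimal and nearly fair selection. A small random *reserve* is set aside for corrections. The procedure then runs $O(\log N)$ rounds, each of which tries to make offers to a constant fraction of the remaining target. Random offers fill the last seats.

We write down offer weights whose drift lies exactly in $\ker C_J$. They are polynomials in statistics of $J$, so they have unbiased estimators. Raw estimates need not be valid probabilities, so we damp them on bad samples in a way that multiplies all their expectations by a single scalar. By Theorem 4, the drift then stays in $\ker C_J$ for every $J$. On regular instances, the damping is almost never active. □

For equalized odds, a sublinear loss requires no assumption on $k$ or on the variances.

**Corollary 6.** *For equalized odds with a fixed number of groups, there is a fair procedure with the following property. For each $\beta>0$, its loss is $o(N)$, uniformly over all scores, all $k$, and all $J$ in which every group has at least $\beta N$ positive and $\beta N$ negative stayers.*

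*Proof.* Apply Theorem 5 with $\gamma=\eta^6/(2m)$, where $\eta=\eta(N)\to0$ so slowly that its loss bound is $o(N)$. Eventually $\eta\le\beta$. If $k<\eta N$ or $n-k<\eta N$, every allocation has loss at most $\eta N$. Otherwise, if all score variances are at least $\eta$, Lemma 1 applies.

It remains to consider a group $g$ with score variance below $\eta$. Let $\bar p$ be its mean score. A fair allocation $x$ with true and false positive rates $\tau$ and $\phi$ satisfies
$$|\tau-\phi|=\frac{|\operatorname{Cov}_g(p,x)|}{\bar p(1-\bar p)}\le\frac{\sqrt\eta}{\beta^2}.$$
Its efficiency is $kP/n+(\tau-\phi)P(n-P)/n$, where $P=\sum_{i\in J}p_i$. Any two fair allocations thus differ in efficiency by at most $\sqrt\eta N/\beta^2$. □

### 4.2 Lower Bounds

**Theorem 7.** *For equalized odds with two groups, there are constants $\gamma,c>0$ and, for infinitely many $N$, scores and a budget $k$ such that every fair procedure loses at least $cN^{2/3}$ on some $\gamma$-regular instance.*

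The proof is in Appendix B. It constructs a pool in which the fair treatment of borderline applicants depends on how many applicants of score zero remain. The only way to estimate that number is to spend seats on them.

Some assumption on group sizes is also unavoidable.

**Proposition 8.** *For equalized odds and every even $N\ge4$, there are scores and a budget, with one group of size two, such that every fair procedure loses at least $N/40$ when $J=U$.*

*Proof.* Group 1 consists of agent $i$ with score $3/4$ and agent $j$ with score $1/4$. Group 2 has $M$ agents of score 1 and $M$ of score 0. Let $k=M+1=N/2$.

For $J=U$, the true and false positive rates satisfy $\tau+\phi=1$ and $\tau-\phi=(x_i-x_j)/2$. Efficiency is $\tau k$, and $\tau=3/4$ is feasible.

For $J=U\setminus j$, fairness forces the two rates to be equal. The runs on these two sets coincide unless $j$ receives an offer, which happens with probability $x_j$. Comparing the rates of Group 2 gives $\tau-\phi\le2x_j$ for $J=U$. Hence
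$$\tau-\phi\le\min\{2x_j,(1-x_j)/2\}\le2/5,$$
so $\tau\le7/10$. □

### 4.3 Population Monotonicity and Fixed Waitlists

A *fixed waitlist* draws an ordering of $U$ from any distribution and makes offers in that order. Its allocation is population monotone, because a withdrawal can only move other agents forward. The argument of [7, Theorem 4] applies even to regular instances, as the following version shows.

**Proposition 9.** *For every $\eta>0$, there are $\gamma>0$ and arbitrarily large $\gamma$-regular instances on which every population-monotone equalized-odds rule has efficiency at most $2\eta\,\mathrm{OPT}$, where $\mathrm{OPT}=k\ge\gamma N$.*

*Proof.* We may assume that $\eta<1/2$ is rational. Each of two groups has $\eta M$ agents of score 1 and $M$ agents of score $\eta$. Let $k=2\eta M$ and $J=U$. Lemma 1 gives regularity, and selecting the agents of score 1 shows that $\mathrm{OPT}=k$.

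If the agents of score 1 leave Group 1, equalized odds forces both rates to equal the overall selection rate, which is at most $\eta$. By population monotonicity, the true positive rate of Group 2 was at most $\eta$ before they left. By equalized odds, so was that of Group 1. Efficiency was therefore at most $\eta\cdot4\eta M=2\eta k$. □

## 5 Discussion

On regular instances, population monotonicity costs $\Omega(N)$ in the worst case, while the promise never to rescind an offer costs $N^{2/3}$ up to logarithmic factors. In large pools with large groups, declined offers therefore do not force a choice between equalized odds, efficiency, and keeping promises.

Our fairness guarantee concerns selection probabilities, as in the lottery interpretation of [7], and it assumes that scores are calibrated among the stayers. Acceptances must also be final. If arbitrary agents can leave after all seats are assigned, the argument of Proposition 9 applies again. Our constants are large, and we make no claim about running time or performance at practical sizes.

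Two questions remain open. One is whether the logarithmic factors can be removed. The other is whether a single adaptive order of offers can be exactly fair and nearly optimal for every $k$ at once, which would extend the resource monotonicity theorem of [7] to unknown pools.

# Appendix

## A Formal Proof of Theorem 5

The norm $\|\cdot\|$ is the sum of the absolute values of the entries. Constants depend only on $C$ and $\gamma$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$. If $k<\gamma N$, or if $N$ is below a suitable constant, the procedure makes only random offers. Otherwise, set
$$s=\lceil N^{2/3}\rceil,\quad\delta=N^{-1/3}\ln N,\quad\varepsilon=N^{-1/3}\ln^4N,\quad\Delta=\gamma^{3\rho+1}/3,\quad T=\lceil K_3\ln N\rceil.$$
The constants $K_0,K_1,K,q,K_2,K_3$ are fixed below, in this order.

We use Hoeffding's inequality, which also holds for sampling without replacement [11]. We also use dependent rounding [5, 14]: for any probabilities $(\pi_i)$, there is a random set $Z$ with these inclusion probabilities such that $|Z|\le\sum_i\pi_i+1$ always, and such that sums over $Z$ of fixed weights in $[0,1]$ obey the Chernoff–Hoeffding bounds. In particular, each such sum is w.o.p. within $\delta N$ of its mean.

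### A.1 The Target and the Reserve

Let $\mathcal H$ consist of the indicator vectors of the sets $\{i\in U:z\cdot a_i>0\}$, for $z\in\mathbb R^d$. It contains the all-ones vector $\mathbf 1$, and $|\mathcal H|\le(N+1)^d$ by Sauer's lemma.

The procedure begins with $s$ random offers, to a set $B_0$. It defines
$$\hat a(x)=\frac Ns\sum_{i\in B_0\cap J}x_ia_i$$
and chooses $\hat x\in\operatorname{conv}\mathcal H$ to maximize $v\cdot\hat a(x)$ subject to
$$|\mathbf 1^\top\hat a(x)-k|\le\delta N,\qquad\|C(\hat a(\mathbf 1)/N)\,\hat a(x)\|\le K_0\delta N.$$
If this program is infeasible, it sets $\hat x=0$. Independently, each $i\in U$ is then placed in the reserve $Q$ with probability $\varepsilon$, in the target $G$ with probability $(1-\varepsilon)\hat x_i$, and otherwise in neither.

**Lemma 10.** *For a suitable $K_0$, on a $\gamma$-regular instance, w.o.p.*
$$|G\cap J|=(1-\varepsilon)k+O(\delta N),\qquad C_Ja(G\cap J)=O(\delta N),\qquad v\cdot a(G\cap J)\ge\mathrm{OPT}(J)-O(\varepsilon N),$$
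$$|Q|\le2\varepsilon N,\qquad\frac1{\varepsilon N}\sum_{i\in Q\cap J}a_ia_i^\top=\Sigma+o(1).$$

*Proof.* We have $\delta^2s\ge\ln^2N$. By Hoeffding's inequality and a union bound, w.o.p. $\|\hat a(x)-a(x|_J)\|\le\delta N$ for all $x\in\mathcal H$, and hence on $\operatorname{conv}\mathcal H$.

Each vertex of the polytope $\{a(x):x\in[0,1]^J\}$ uniquely maximizes a linear function, so it equals $a(x|_J)$ for some $x\in\mathcal H$. Thus some $x^*\in\operatorname{conv}\mathcal H$ has the same total profile on $J$ as an optimal fair allocation. For large enough $K_0$, this $x^*$ is feasible.

It follows that $L=a(\hat x|_J)$ satisfies $\mathbf 1^\top L=k+O(\delta N)$, $C_JL=O(\delta N)$, and $v\cdot L\ge\mathrm{OPT}(J)-2\delta N$. Chernoff bounds give $a(G\cap J)=(1-\varepsilon)L+O(\delta N)$ and both claims about $Q$. □

### A.2 Construction of a Round

The procedure next attempts $T$ rounds and then finishes with random offers. Condition on everything before a given round. Let $h=|Q\setminus V|$ count the reserve agents who already have an offer, and put
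$$\zeta=K_2\Big(T\delta+\frac{h\,|G\cap V|}{N^2}\Big),\qquad b=K_1\zeta,$$
where $K_1,K_2\ge1$. Define the weights
$$c_i=\varepsilon^{-1}\mathbf 1_{i\in Q\cap V},\qquad t_i=q\,\mathbf 1_{i\in G\cap V}+b\,c_i.$$
The round is skipped unless
$$|V|>s,\qquad b\le q\varepsilon,\qquad k-|W|\ge s+2+K\sum_{i\in V}(t_i+\delta).\tag{2}$$
In a round that is played, $0\le t_i\le q\le1$ and $\zeta\ge\delta$. The estimates in this subsection are uniform in $q$, $K_2$, and $K_3$.

**The polynomial weights.** Put
$$z_i=(a_i,\ \mathbf 1_{i\in V}a_i,\ t_ia_i,\ c_ia_ia_i^\top),\qquad\theta(R')=\frac1N\sum_{i\in W\cup R'}z_i\quad(R'\subseteq V).$$
Define the following polynomials in $\theta=(\theta_1,\theta_2,\theta_3,\theta_4)$:
$$r=\mathbf 1^\top\theta_2,\qquad\Psi=C(\theta_1)(rI-\theta_2\mathbf 1^\top),\qquad\Gamma=\Psi\theta_4\Psi^\top,$$
$$\lambda=\Psi^\top\operatorname{adj}(\Gamma)\Psi\theta_3,\qquad\ell=(\det\Gamma)\theta_3-\theta_4\lambda,$$
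$$F=(F_1,F_2,F_3)=(r\det\Gamma,\ r\lambda,\ \mathbf 1^\top\ell).$$
Since $\Gamma\operatorname{adj}(\Gamma)=(\det\Gamma)I$, we have $\Psi\ell=0$ identically. At $\theta=\theta(R')$,
$$\frac1N\sum_{i\in R'}\big(F_1t_i-c_iF_2\cdot a_i-F_3\big)a_i=(rI-\theta_2\mathbf 1^\top)\ell.\tag{3}$$
The right side has coordinate sum zero and lies in $\ker C(\theta_1)$.

**The damped estimator.** Let
$$u(\theta)=\min\Big\{1,\ (\|\theta\|-6)_++(2-F_1/\Delta)_++(\|\Psi\theta_3\|/\zeta-1)_+\Big\},\qquad w=N^{-u}-\frac1N.$$
Wherever $w>0$, we have $\|\theta\|<7$, $F_1>\Delta$, and $\|F_2\|=O(\zeta)$.

**Lemma 11.** *There is a function $f=(f_1,f_2,f_3)$ of $s$ vectors $\xi_1,\dots,\xi_s\in\{z_i:i\in U\}\cup\{0\}$ with the following properties.*

*(a) If the $\xi_l$ are i.i.d. with mean $\theta$, then $\mathbb Ef=\bar wF(\theta)$, where the scalar $\bar w$ depends only on their distribution.*

*(b) For all inputs, with average $\bar\xi$, we have $\|f-w(\bar\xi)F(\bar\xi)\|=O\big(\delta(w(\bar\xi)+1/N)\big)$.*

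*Proof.* Let $\nu$ be the degree of $F$, and fix an order of the factors in each monomial. Given distinct indices $l_1,\dots,l_\nu$, evaluate each monomial by reading its $j$th factor from $\xi_{l_j}$. Multiply by the value of $w$ at the average of the other $s-\nu$ vectors. Let $f$ be the mean of the result over all tuples of distinct indices. Independence gives (a).

For (b), all entries of the inputs lie in $[0,1/\varepsilon]$, and those in the first three blocks lie in $[0,1]$. If $\|\bar\xi\|\ge8$, every value of $w$ involved is zero.

Otherwise, omitting $\nu$ inputs changes the average by $O(1/(\varepsilon s))$, and changes its first three blocks by $O(1/s)$. The polynomial $\Psi\theta_3$ involves only those three blocks. So $u$ changes by
$$O\big(1/(\varepsilon s)+1/(\zeta s)\big)=O(N^{-1/3}),$$
and $w+1/N=N^{-u}$ changes by a factor $1+O(\delta)$.

For each monomial, the products of input entries are nonnegative. Averaging over one index at a time shows that their mean is within $O(1/(\varepsilon s))=O(\delta)$ of the monomial's value at $\bar\xi$, which is bounded. These two estimates give (b). □

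Writing $w=w(\bar\xi)$, part (b) implies that, for all inputs,
$$\|f\|=O(1),\qquad f_1\ge w\Delta/2-O(\delta/N),\qquad\|f_2\|=O(\zeta w+\delta/N).$$
For a large enough constant $K_1$, the quantity $bf_1-f_2\cdot a_i$ therefore lies between $-O(\delta/N)$ and $O(b)$. Since $c_i\le N$, we obtain
$$-O(\delta)\le f_1t_i-c_if_2\cdot a_i\le O(t_i).\tag{4}$$

**Simulating independent samples.** Let $i\in V$, let $B\subseteq V\setminus i$ have size $s$, and let $S\subseteq B$ be the set of its members who accept. Perform the following simulation, which makes no offers.

1. Draw $s$ independent uniform elements of $U$.
2. Relabel the distinct values that lie in $V\setminus i$ by a uniformly random injection into $B$.
3. For each resulting agent $j$, output $z_j$ if $j\in W\cup S\cup i$, and output $0$ otherwise.

Let $f^i(S)$ be the expectation of $f$ on these outputs. It depends on $B$ only through $S$. Suppose that $i\in R'$, that $B$ is a uniform $s$-subset of $V\setminus i$, and that $S=B\cap R'$. Then the relabeled agents are again independent and uniform on $U$. The outputs are thus i.i.d. with mean $\theta(R')$, and their distribution does not depend on $i$.

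Define $f^0(S)$ in the same way with no distinguished agent, relabeling all values in $V$. The two simulations can be coupled to agree unless $i$ is drawn in step 1. Hence
$$\|f^i(S)-f^0(S)\|=O(s/N)=O(\delta).\tag{5}$$

**The offers.** Set
$$y_i(S)=f^i_1(S)\,t_i-c_i\,f^i_2(S)\cdot a_i-f^i_3(S),$$
and let $\kappa$ be $f_3^0(S)$ plus a sufficiently large constant multiple of $\delta$. Put $\pi_i=y_i(S)+\kappa$ and $\alpha=q\max\{f_1^0(S),0\}$. By (4) and (5), there is a constant $K\ge1$ such that, always,
$$0\le\pi_i\le K(t_i+\delta),\qquad0\le\alpha\le Kq,\qquad\pi_i=\alpha\mathbf 1_{i\in G}+O(\delta)\ \text{ for }i\notin Q.\tag{6}$$
Fix $q=\gamma/(2K)$, so that every $\pi_i$ is a probability. The round proceeds as in Section 3, with $S=B\cap J$ and with $Z$ obtained from $(\pi_i)_{i\in V\setminus B}$ by dependent rounding. By (2) and (6), $s+|Z|+1$ is at most the number of free seats.

### A.3 Fairness

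Let $J$ be arbitrary. If $n\le k$, every stayer receives a seat, which is fair.

Suppose that $n>k$. In a round that is played, Lemma 11(a) gives, for all $R'\subseteq V$ and $i\in R'$,
$$Y_i(R')=\bar w(R')\,\big(F_1t_i-c_iF_2\cdot a_i-F_3\big),$$
with $F$ evaluated at $\theta(R')$. Summing the coordinates of (3) gives $\sum_{i\in R'}Y_i(R')=0$, so Theorem 4 applies. The drift is a scalar multiple of (3) at $R'=R$. There $\theta_1=a(J)/N$, so the drift lies in $\ker C_J$.

Whether a round is skipped depends only on the past, and all offers outside the rounds are random offers. Lemma 2 proves fairness.

### A.4 Efficiency

Now assume $\gamma$-regularity and the conclusions of Lemma 10. Start with $\sigma=1$, and multiply $\sigma$ by $1-\alpha$ whenever a batch is released.

By (6) and the concentration of dependent rounding, w.o.p. the following hold before and after every round:
$$|G\cap V|=\sigma|G|+O(T\delta N),\qquad a(G\cap R)=\sigma\,a(G\cap J)+O(T\delta N),\tag{7}$$
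and $O(T\delta N)$ agents outside $G\cup Q$ have received offers. Indeed, the pilot and each round add $O(\delta N)$ to these errors. Consequently,
$$a(W)=(1-\sigma)\,a(G\cap J)+O(T\delta N+h).\tag{8}$$
The constants in (7) and (8) do not depend on $K_2$ or $K_3$.

We show by induction that, w.o.p., every round is played, every round has $\alpha\ge q\Delta$, and $h\le\varepsilon N/\sqrt{\ln N}$ throughout. Initially $h\le s$.

**The round is played.** We have $|V|\ge n-k\ge\gamma N$ and $b=O(T\delta+h/N)=o(\varepsilon)$. By Lemma 10 and (8), the number of free seats is
$$\sigma(1-\varepsilon)k+\varepsilon k+o(\varepsilon N)\ \ge\ \sigma\gamma N/2+\gamma\varepsilon N/2.$$
The number required in (2) is at most $Kq\sigma N+o(\varepsilon N)=\sigma\gamma N/2+o(\varepsilon N)$. Thus (2) holds.

**The damping is inactive.** Evaluate at $\theta=\theta(R)$. Then $\|\theta\|\le5$ and $r\ge\gamma$. Since $h=o(\varepsilon N)$, we also have $\theta_4=\Sigma+o(1)$. By (8) and Lemma 10,
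$$C_J\theta_2=-C_Ja(W)/N=O(T\delta+h/N).$$
Hence $\Psi=rC_J-(C_J\theta_2)\mathbf 1^\top=rC_J+o(1)$. Regularity now gives
$$F_1=r\det\big(r^2C_J\Sigma C_J^\top+o(1)\big)\ge3\Delta-o(1).$$

Next, $\theta_3=q\,a(G\cap R)/N+b\,\theta_4\mathbf 1$. Since $\Sigma\mathbf 1=a(J)/N\in\ker C_J$, we have $\Psi\theta_4\mathbf 1=o(1)$. Using (7) for the other term, we get
$$\|\Psi\theta_3\|\le O\Big(T\delta+\frac{h\,|G\cap V|}{N^2}\Big)+o(b).$$
The implied constant in the first term does not depend on $K_2$. Choose $K_2$ so that this term is at most $\zeta/3$. Then $\|\Psi\theta_3\|\le\zeta/2$ for large $N$.

When $B$ is uniform, the simulation defining $f^0$ produces i.i.d. vectors with mean $\theta$. W.o.p., the first three blocks of their average are within $\delta$ of their means. The fourth is w.o.p. within $1/\ln N$ of its mean, by a Chernoff bound and $\varepsilon s\ge N^{1/3}$.

Since $\delta=o(\zeta)$, these events imply $u(\bar\xi)=0$, and hence $f_1\ge2\Delta-o(1)$. As $f$ is bounded, Markov's inequality shows that $f_1^0(B\cap J)\ge\Delta$ w.o.p. over $B$. Thus $\alpha\ge q\Delta$.

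**The reserve lasts.** By (6) and (7), w.o.p. the batch contains $O(bN+\delta N)=O(T\delta N+\sigma h)$ reserve agents. The next value of $h$ therefore satisfies
$$h'\le\big(1+O(\sigma)\mathbf 1_{\text{release}}\big)\,h+O(T\delta N).$$
Every release so far has multiplied $\sigma$ by at most $1-q\Delta$. The values of $\sigma$ at releases thus sum to at most $1/(q\Delta)$, and the product of the factors above is bounded. It follows that $h'=O(T^2\delta N)=O(\varepsilon N/\ln N)$. This closes the induction.

**The target is used up.** In a round that is played, $|R\setminus(B\cup Z)|\ge n-k\ge\gamma N$. The ticket therefore releases the batch with conditional probability at least $\gamma$.

Take $K_3=8/(q\Delta\gamma)$. By a Chernoff bound, with probability at least $1-1/N$, at least $\gamma T/2$ rounds either release their batch or are skipped. W.o.p. none is skipped. So with probability $1-O(1/N)$, the rounds end with $\sigma\le1/N$. In that case, (8) and Lemma 10 give
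$$v\cdot a(W)\ge\mathrm{OPT}(J)-O(\varepsilon N).$$
The final random offers cannot lower efficiency, and the failure events contribute $O(1)$ to the loss. The loss is therefore $O(\varepsilon N)=O(N^{2/3}\log^4N)$. □

## B Proof of Theorem 7

Let $H$ be a large perfect square, and let $M=H^{3/2}$. Group 1 has $M$ *top* agents of score $3/4$, $H$ *middle* agents of score $1/2$, and $2M$ *bottom* agents of score 0. Group 2 has $M$ agents of score 1 and $M$ of score 0. Thus $H=\Theta(N^{2/3})$. Exactly $b=M+O(H)$ bottom agents stay, as do all other agents.

**The optimal allocation.** Let $X,Y,Z$ be the expected numbers of seats given to top, middle, and bottom agents. The positive and negative agents of Group 1 receive
$$L^+=3X/4+Y/2,\qquad L^-=X/4+Y/2+Z.$$
Equalized odds determines the totals for Group 2. Efficiency is then $uL^+$, and the budget constraint is $uL^++u_bL^-=k$, where
$$u=1+\frac M{3M/4+H/2},\qquad u_b=1+\frac M{M/4+H/2+b}.$$

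Let $k=\lceil3uM/4+u_MM/4\rceil$, and let $y_b$ be the value of $Y$ that meets the budget when $X=M$ and $Z=0$. Then $y_M\in[0,1]$. As long as $y_b\in[0,H]$ and $b=M+O(H)$, increasing $b$ by one increases $y_b$ by $\Theta(1)$. Hence some $b'=M+O(H)$ has $y_{b'}\in[7H/8,H]$.

We use only $b\in\{M,b'\}$. In both cases $k\sim2.2M$, $n\sim4M$, and $N\sim5M$. The two score variances tend to $9/64$ and $1/4$, so Lemma 1 applies with $\beta=1/8$.

Suppose that a fair allocation has efficiency $\Lambda$ less than that of $(M,y_b,0)$. Its $L^+$ is then smaller by $\Lambda/u$, and its $L^-$ is larger by $\Lambda/u_b$. Since $L^+-L^-=X/2-Z$,
$$(M-X)/2+Z=\Lambda(1/u+1/u_b).$$
Thus $\Lambda\ge0$, so $(M,y_b,0)$ is optimal and $\Lambda$ is the loss. Moreover, $Y-y_b=\tfrac32(M-X)-2\Lambda/u$. It follows that
$$Z\le2\Lambda,\qquad|Y-y_b|\le6\Lambda.\tag{9}$$

**The two cases are hard to distinguish.** Suppose that a fair procedure loses at most $\eta^2H$ on all these instances, for a small constant $\eta>0$. In each of the two cases, choose the $b$ bottom stayers uniformly at random.

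The number of middle agents who get a seat lies in $[0,H]$. By (9), its mean is at most $1+6\eta^2H$ when $b=M$, and at least $7H/8-6\eta^2H$ when $b=b'$. Its two distributions therefore have total variation distance at least $3/4$.

In the order in which they are contacted, the bottom agents reply like draws without replacement from an urn of $2M$ balls, $b$ of which mean acceptance. Consider the first $t=\lceil\eta H\rceil$ draws. In the two cases, the conditional acceptance probabilities lie in $[1/3,2/3]$ and differ by $O(H/M)$. By the chain rule, the Kullback–Leibler divergence between the two sequences is
$$O(tH^2/M^2)=O(\eta).$$
By Pinsker's inequality, the sequences can be coupled to agree except with probability $O(\sqrt\eta)$. When they agree, two runs with the same internal randomness coincide, unless the run with $b=M$ contacts more than $t$ bottom agents.

That event requires one of two things. Either fewer than $t/4$ of the first $t$ draws are acceptances, which has probability $o(1)$, or at least $t/4$ bottom agents get a seat. By (9) and Markov's inequality, the latter has probability at most $8\eta$.

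The total variation distance is thus at most $O(\sqrt\eta)+8\eta+o(1)$. For small $\eta$ and large $H$, this is less than $3/4$, a contradiction. □
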